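# A Short Consistency Proof for Maximum Likelihood in Monotone Single-index Hazard Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone single-index hazard models replace the exponential link of the Cox model by an unknown monotone function. Qin, Sun, Yuan and Huang (2023) stated the strong consistency of the maximum likelihood estimator in this model with right-censored data. Their conditions include identifiability, links confined between two positive constants, a continuously distributed index, and a positive chance of follow-up beyond the time horizon. We give a simpler, self-contained proof of their theorem under the same conditions. It rests on one finite-sample inequality, which bounds the error in the fitted cumulative hazards by a log-likelihood ratio plus a weighted average of residuals. The only law of large numbers required is the weak convergence of the empirical distribution. The proof uses no Glivenko–Cantelli class, no formula for the estimator, and no limit of the log-likelihood function.

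**Keywords** *Breslow estimator; martingale residual; semiparametric estimation; shape constraint; strong consistency*

## 1 Introduction

Shape constraints allow a regression function to be estimated without a parametric form and without a smoothing parameter. They combine naturally with single-index models, in which the covariates act through one linear combination (Chen and Samworth, 2016; Balabdaoui et al., 2019). For a failure time $T$ and a covariate vector $X\in\mathbb R^p$, Qin et al. (2023) studied the model with conditional hazard

$$\lambda(t\mid x)=\lambda(t)/r(x^\top\beta), \tag{1}$$

where the baseline hazard $\lambda$, the unit vector $\beta$ and the non-decreasing link $r$ are all unknown. Their main theorem asserts that, under four regularity conditions, the maximum likelihood estimators of $\beta$, $r$ and the cumulative baseline hazard are strongly consistent.

The usual route to such a result is that of Murphy (1994), later followed by Kosorok et al. (2004) among others. One compares the estimator with a step function built from the true parameters, extracts convergent subsequences, and shows that the log-likelihood ratio tends to minus a Kullback–Leibler divergence. The last step is the laborious one, because the likelihood contains logarithms of jumps that shrink to zero. To carry it out, Qin et al. (2023) express the estimated cumulative hazard as a rescaled Breslow estimator and compute its limit. They then pass to the limit in a ratio of jump sizes, and they invoke Glivenko–Cantelli results from Kosorok (2008) and van der Vaart and Wellner (2000). We know of no other proof of their theorem. For additive rather than single-index hazard models under shape constraints, Deng et al. (2021) established consistency, and Lang et al. (2024) obtained convergence rates using entropy bounds.

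In this paper, we dispose of the jumps before taking any limit. An exact property of the Breslow estimator turns the log-likelihood ratio into a sum of non-negative terms, one for each subject, and a remainder that does not involve the estimated baseline hazard. The remainder tends to zero by dominated convergence, and the theorem follows.

Several ingredients are borrowed. The comparison function and the use of Helly's theorem for the link come from Murphy (1994) and Qin et al. (2023). Bounding a Hellinger-type distance by a likelihood ratio is standard for density estimation (van de Geer, 1993). Deducing consistency from convergence of the empirical distribution alone follows the approach of Dümbgen et al. (2011) to log-concave densities. Our contribution is the inequality in Lemma 1 and the short argument that it permits.

## 2 A Likelihood Inequality and Consistency

Let $C$ be a censoring time that is independent of $T$ given $X$, and put $Y=\min(T,C)$ and $\Delta=I(T\leqslant C)$. The data $(y_i,\delta_i,x_i)$, $i=1,\dots,n$, are independent draws from the law $P$ of $(Y,\Delta,X)$, and $P_n$ denotes averaging over them. Fix a time horizon $\tau$ and constants $0<a<b<\infty$. The parameter spaces are as follows:

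- $\mathcal B$ is the unit sphere of $\mathbb R^p$.
- $\mathcal R$ is the set of non-decreasing functions from $\mathbb R$ to $[a,b]$.
- $\mathcal A$ is the set of non-decreasing functions $\Lambda$ on $[0,\infty)$ with $\Lambda(0)=0$ and $\Lambda(\tau)=1$.

The true value $(\beta_0,r_0,\Lambda_0)$ lies in $\mathcal B\times\mathcal R\times\mathcal A$, and $\Lambda_0(t)=\int_0^t\lambda_0(u)\,du$. Writing $\Lambda\{t\}=\Lambda(t)-\Lambda(t-)$, the log-likelihood divided by $n$ is

$$\ell_n(\beta,r,\Lambda)=P_n\left[\delta\log\frac{\Lambda\{y\}}{r(x^\top\beta)}-\frac{\Lambda(y)}{r(x^\top\beta)}\right].$$

Put $g_0(x)=1/r_0(x^\top\beta_0)$. Given $X$, an observed failure has sub-density $\Pr(Y\geqslant t\mid X)\,g_0(X)\lambda_0(t)$. Hence, for measurable $f\geqslant0$,

$$E\{\Delta f(Y,X)\}=E\left\{g_0(X)\int_0^Y f(t,X)\,d\Lambda_0(t)\right\}. \tag{2}$$

One may prefer to assume (1) only on $[0,\tau]$ and to discard later follow-up. In that case, replace $\Delta$ by $\Delta I(Y\leqslant\tau)$ and hold all cumulative hazards constant after $\tau$, leaving $Y$ unchanged. Then (2) remains true, and everything below applies as written.

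Define the Breslow (1972) estimator computed with the true relative risk,

$$A_n(t)=P_n\left\{\frac{\delta I(y\leqslant t)}{S_n(y)}\right\},\qquad\text{where}\quad S_n(t)=P_n\{g_0(x)I(y\geqslant t)\}.$$

Exchanging the order of summation gives a well-known sample version of (2): for any function $f$ of time,

$$P_n\{\delta f(y)\}=\int f\,S_n\,dA_n=P_n\left\{g_0(x)\int_{(0,y]}f\,dA_n\right\}. \tag{3}$$

This identity leads to the following inequality, which holds for every data set with positive failure times.

**Lemma 1.** *Let $(\beta,r,\Lambda)\in\mathcal B\times\mathcal R\times\mathcal A$ have $\ell_n(\beta,r,\Lambda)>-\infty$, and put $v(x)=r_0(x^\top\beta_0)/r(x^\top\beta)$. Then*

$$
\begin{aligned}
&P_n\left[g_0(x)\sup_{0\leqslant t\leqslant y}\left\{\sqrt{v(x)\Lambda(t)}-\sqrt{A_n(t)}\right\}^2\right]\\
&\qquad\leqslant\ell_n(\beta_0,r_0,A_n)-\ell_n(\beta,r,\Lambda)+P_n\big[\{\delta-g_0(x)A_n(y)\}\log v(x)\big].
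\end{aligned} \tag{4}
$$

The quantities $\delta-g_0(x)A_n(y)$ are martingale residuals (Therneau et al., 1990) under the true relative risk. The last term of (4) is linear in them, has bounded weights, and is free of $\Lambda$. This is why no analysis of the estimated jumps is needed to prove the theorem of Qin et al. (2023), which we now state.

**Theorem 1.** *Assume conditions (C1)–(C4) in the Appendix, and let $[z_1,z_2]$ be a bounded interval in the support of $X^\top\beta_0$. Let $(\widehat\beta,\widehat r,\widehat\Lambda)$ be any maximizer of $\ell_n$ over $\mathcal B\times\mathcal R\times\mathcal A$. Then, with probability one,*

$$\widehat\beta\to\beta_0,\qquad\sup_{z\in[z_1,z_2]}|\widehat r(z)-r_0(z)|\to0,\qquad\sup_{t\in[0,\tau]}|\widehat\Lambda(t)-\Lambda_0(t)|\to0.$$

*The same holds for any estimator in this parameter space that satisfies, with probability one,*

$$\ell_n(\widehat\beta,\widehat r,\widehat\Lambda)\geqslant\ell_n\{\beta_0,r_0,A_n/A_n(\tau)\}-o(1). \tag{5}$$

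Both results are proved in the Appendix.

## 3 Remarks

The proof uses the sampling scheme only to ensure that the failure times are positive and that $P_n$ converges weakly to $P$. The conclusion therefore holds along every data sequence with these two properties. Examples are stationary ergodic data with marginal law $P$, and samples in which $o(n)$ observations have been replaced by arbitrary ones with positive failure times.

Avoiding a formula for $\widehat\Lambda$ has a further benefit. The rescaled Breslow formula relies on the invariance of the likelihood under $(r,\Lambda)\mapsto(kr,k\Lambda)$, and this rescaling can violate the bounds $a\leqslant r\leqslant b$. Theorem 1 covers the constrained maximizer whether or not these bounds are active. Through (5), it also covers the estimator obtained by substituting the rescaled Breslow formula for $\Lambda$ and then maximizing over $\mathcal B\times\mathcal R$.

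Condition (C2), taken as stated, identifies the link at every point of the support of the index, including the end points. One may instead read it as identifying the link only almost everywhere on that support, with $r_0$ assumed continuous. A monotone function that equals $r_0$ almost everywhere on an interval then equals it throughout the interior. Our proof thus applies unchanged to every $[z_1,z_2]$ in the interior of the support. Under this weaker reading the end points must be excluded. For example, if $p=1$, $\widehat\beta=\beta_0=1$ and $z_1$ is the left end point, then resetting $\widehat r$ to $a$ on $(-\infty,z_1]$ does not change the likelihood.

Qin et al. (2023) also give a convergence rate under a fifth condition. That separate result is not treated here.

## Appendix

### Regularity Conditions

The conditions are those of Qin et al. (2023).

(C1) Both $\Pr(\Delta=1)$ and $\Pr(Y>\tau)$ are positive.

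(C2) Let $p_{\beta,r,\Lambda}=\{\lambda(Y)/r(X^\top\beta)\}^{\Delta}\exp\{-\Lambda(Y)/r(X^\top\beta)\}$. The divergence $K(\beta,r,\Lambda)=E\log(p_{\beta_0,r_0,\Lambda_0}/p_{\beta,r,\Lambda})$ is positive at every parameter value other than $(\beta_0,r_0,\Lambda_0)$.

(C3) All links take values in $[a,b]$, as in the definition of $\mathcal R$.

(C4) The support of $X$ is bounded and convex. For each $\beta\in\mathcal B$, the index $X^\top\beta$ has a density that is bounded above and away from zero on its support.

From (C4) we use only that each $X^\top\beta$ has no atoms. From (C2) we use only that

$$K(\beta,r,\Lambda_0)=0\quad\Longrightarrow\quad\beta=\beta_0\ \text{ and }\ r=r_0\text{ on }[z_1,z_2]. \tag{6}$$

These two properties make $r_0$ continuous on $[z_1,z_2]$. Otherwise, changing its value at a single jump point would give another member of $\mathcal R$ with zero divergence, contrary to (6).

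### Proof of Lemma 1

At each observed failure time put $u(t)=\Lambda\{t\}/A_n\{t\}$, which is positive because the likelihood is. By the definition of $\ell_n$, the right side of (4) equals

$$P_n\big[g_0(x)\{v(x)\Lambda(y)-A_n(y)-A_n(y)\log v(x)\}-\delta\log u(y)\big].$$

By (3) with $f=\log u$, this is $P_n\{g_0(x)D_x(y)\}$, where

$$D_x(t)=v(x)\Lambda(t)-A_n(t)-\int_{(0,t]}\log\{v(x)u\}\,dA_n.$$

Fix $x$ and an interval $J=(t_1,t_2]$. Let $L$ and $A$ be the increments of $v(x)\Lambda$ and $A_n$ over $J$. The jumps of $\Lambda$ in $J$ sum to at most its increment, so $\int_Jv(x)u\,dA_n\leqslant L$. The bound $\log w\leqslant2(\sqrt w-1)$ and the Cauchy–Schwarz inequality give

$$\int_J\log\{v(x)u\}\,dA_n\leqslant2\sqrt{LA}-2A,\qquad\text{so that}\qquad D_x(t_2)-D_x(t_1)\geqslant(\sqrt L-\sqrt A)^2.$$

Applying this to $(t,y]$ and to $(0,t]$ yields $D_x(y)\geqslant D_x(t)\geqslant\{\sqrt{v(x)\Lambda(t)}-\sqrt{A_n(t)}\}^2$ for every $t\leqslant y$. This proves (4). ∎

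### Proof of Theorem 1

We use four textbook facts.

- **(F1)** The empirical distributions of an independent, identically distributed sequence in Euclidean space converge weakly to its law with probability one (Dudley, 2002, Theorem 11.4.1).
- **(F2)** Weakly convergent laws on Euclidean space are the laws of almost surely convergent random vectors on some probability space (Skorokhod's theorem; Dudley, 2002, Theorem 11.7.2).
- **(F3)** A uniformly bounded sequence of non-decreasing functions on $\mathbb R$ has a subsequence that converges at every point (Helly's theorem; Rudin, 1976, Chapter 7, Exercise 13).
- **(F4)** Suppose non-decreasing functions $f_n$ converge pointwise to $f$ on an interval. Then $f_n(w_n)\to f(w)$ whenever $w_n\to w$ within the interval and $f$ is continuous at $w$. If the interval is compact and $f$ is continuous, the convergence is uniform.

Fix a data sequence with positive failure times for which $P_n\to P$ weakly and (5) holds. By (F1), almost every sequence qualifies. For a maximizer, (5) is automatic as soon as $A_n(\tau)>0$, which Step 1 shows to be true for large $n$. The estimators and $A_n$ are now non-random.

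By (F2), take $(Y_n,\Delta_n,X_n)$ with law $P_n$, converging almost surely to $(Y,\Delta,X)$ with law $P$. From here on, expectations and almost sure statements refer to these variables. If $(\beta_n,r_n)\to(\beta,r)$ in $\mathcal B\times\mathcal R$, with pointwise convergence of the links, then

$$r_n(X_n^\top\beta_n)\to r(X^\top\beta)\quad\text{almost surely.} \tag{7}$$

This follows from (F4), since $r$ has countably many discontinuities and $X^\top\beta$ has no atoms. In particular, $g_0(X_n)\to g_0(X)$ almost surely.

**Step 1: the residuals converge.** Let $s(t)=E\{g_0(X)I(Y\geqslant t)\}$. By bounded convergence, $S_n(t_n)\to s(t)$ whenever $t_n\to t$ and $\Pr(Y=t)=0$. By (2), on $\{\Delta=1\}$ the variable $Y$ almost surely avoids any given countable set, so $S_n(Y_n)\to s(Y)$ almost surely there.

If $\Pr(Y>t)>0$, then $\liminf S_n(t)\geqslant\Pr(Y>t)/b>0$. Since $S_n$ is non-increasing, bounded convergence and (2) give, for every such $t$,

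$$A_n(t)=E\frac{\Delta_nI(Y_n\leqslant t)}{S_n(Y_n)}\to E\frac{\Delta I(Y\leqslant t)}{s(Y)}=\Lambda_0(t). \tag{8}$$

Almost surely, (8) applies to all $t<Y$. By (C1) it also applies to $t=\tau$, so $A_n(\tau)\to1$.

Put $W_n=g_0(X_n)A_n(Y_n)$ and $W=g_0(X)\Lambda_0(Y)$. From (8), the monotonicity of $A_n$ and the continuity of $\Lambda_0$, we get $\liminf W_n\geqslant W$ almost surely. Taking $f=1$ in (3) and (2) gives $EW_n=E\Delta_n\to E\Delta=EW$. Since $(W-W_n)^+\leqslant W$, dominated convergence yields

$$E|W_n-W|=2E(W-W_n)^++E(W_n-W)\to0.$$

Thus $\Delta_n-W_n\to\Delta-W$ in $L^1$. Moreover, $E(\Delta-W\mid X)=0$ by (2).

**Step 2: the right side of (4) is at most $o(1)$.** With $c_n=A_n(\tau)$, relations (5) and (3) give

$$\ell_n(\beta_0,r_0,A_n)-\ell_n(\widehat\beta,\widehat r,\widehat\Lambda)\leqslant(\log c_n-1+1/c_n)P_n\delta+o(1)=o(1).$$

Take any subsequence. By (F3) and the compactness of $\mathcal B$, it has a further subsequence along which $(\widehat\beta,\widehat r)\to(\beta^*,r^*)\in\mathcal B\times\mathcal R$. By (7),

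$$V_n:=\frac{r_0(X_n^\top\beta_0)}{\widehat r(X_n^\top\widehat\beta)}\to V:=\frac{r_0(X^\top\beta_0)}{r^*(X^\top\beta^*)}\quad\text{almost surely.}$$

These ratios lie in $[a/b,b/a]$, and $V$ is a function of $X$. By Step 1, the last term of (4) satisfies

$$E\{(\Delta_n-W_n)\log V_n\}\to E\{(\Delta-W)\log V\}=0.$$

**Step 3: the limit is the true value.** Since $g_0\geqslant1/b$, Lemma 1 and Step 2 show that

$$\sup_{0\leqslant t\leqslant Y_n}\left|\sqrt{V_n\widehat\Lambda(t)}-\sqrt{A_n(t)}\right|\to0$$

in $L^2$, and hence almost surely along a further subsequence. Together with (8), this gives, almost surely,

$$\widehat\Lambda(t)\to\Lambda_0(t)/V\quad\text{for all }0\leqslant t<Y. \tag{9}$$

The left side of (9) is non-random. By (C1), there is a sample point at which (9) holds and $Y>\tau$. As $\widehat\Lambda(\tau)=\Lambda_0(\tau)=1$, we have $V=1$ at that point. Therefore $\widehat\Lambda(t)\to\Lambda_0(t)$ for every $t\in[0,\tau]$.

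Now take any sample point at which (9) holds and $W>0$. There is a $t<Y$ with $t\leqslant\tau$ and $\Lambda_0(t)>0$, so (9) forces $V=1$ at this point too. Consequently,

$$K(\beta^*,r^*,\Lambda_0)=E\{W(V-1)-\Delta\log V\}=E\{W(V-1-\log V)\}=0.$$

By (6), $\beta^*=\beta_0$ and $r^*=r_0$ on $[z_1,z_2]$.

The initial subsequence was arbitrary. Hence, along the full sequence, $\widehat\beta\to\beta_0$, $\widehat r\to r_0$ pointwise on $[z_1,z_2]$, and $\widehat\Lambda\to\Lambda_0$ pointwise on $[0,\tau]$. Both limit functions are continuous on these intervals, so the convergence is uniform by (F4). ∎
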